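# Robust Subset Selection with Weakly Submodular Objectives: Optimal Approximation under Adversarial Removals

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider selecting $k$ elements to maximize a monotone set function after an adversary removes $\tau$ of them. Existing guarantees for non-submodular objectives require curvature conditions, and it has remained open what the submodularity ratio $\gamma$ alone can guarantee. We settle this question in the value oracle model. For every fixed $\gamma\in(0,1)$, as $k-\tau\to\infty$, the best approximation ratio attainable with polynomially many queries is

$$\Theta\left(\gamma\cdot\min\left\{1,\ \frac{\ln k}{(k-\tau)\ln\frac{k}{k-\tau}}\right\}\right).$$

For $\tau\le k/2$ this is $\Theta(\gamma\min\{1,(\ln k)/\tau\})$. When $\tau=o(\ln k)$, the optimal ratio tends to $1-e^{-\gamma}$, the same as without removals. Our algorithms are randomized and run in polynomial time, and our lower bounds are unconditional. In particular, the constant-factor guarantees known for submodular objectives do not extend to any $\gamma<1$.

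## 1 Introduction

Many selection tasks in machine learning, including feature selection and experimental design, have objectives that are not submodular. The usual explanation for the success of greedy selection on these tasks is weak submodularity: whenever a group of elements improves a solution, their individual improvements add up to at least a $\gamma$ fraction of the joint improvement. In deployment, however, some selected features or measurements may be lost. We ask whether weak submodularity also lets a designer protect against the worst such loss.

For example, consider a sensor network with many ordinary units and a few reference units, where each reference unit can calibrate a limited number of ordinary ones. A typical deployment contains enough reference units, so the two kinds appear interchangeable. An attacker who disables only the reference units can nevertheless make most of the network useless. We show that this dependence can be hidden from every efficient algorithm even when $\gamma$ is close to one. We also give algorithms showing that no weakly submodular objective is substantially harder.

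### 1.1 Related Work

Das and Kempe [1] introduced the submodularity ratio and proved that greedy selection attains the ratio $1-e^{-\gamma}$ without removals. Bounds on $\gamma$ are available for sparse estimation [2] and experimental design [3]. Harshaw et al. [4] showed that $1-e^{-\gamma}$ is optimal for polynomially many value queries. We determine how this threshold changes under removals.

The robust problem was introduced by Krause et al. [5] for submodular objectives. Their algorithm exceeds the budget and takes time exponential in $\tau$. Orlin, Schulz and Udwani [6] obtained the asymptotic ratios $1-1/e-\varepsilon$ for constant $\tau$ and $0.387$ for $\tau=o(\sqrt k)$. Bogunovic et al. [7] extended the latter to $\tau\le k/\operatorname{polylog}k$, and Tzoumas et al. [8] gave curvature-dependent bounds for every $\tau$. All of these analyses use diminishing returns.

The closest work is by Bogunovic, Zhao and Cevher [9], who treat non-submodular objectives with $\tau$ linear in $k$. Their guarantee depends on $\gamma$ and on three more parameters: the inverse curvature, the superadditivity ratio and the bipartite subadditivity ratio. It can be zero even when $\gamma$ is close to one. The non-submodular guarantees in [10] likewise require bounded total curvature. We assume only a bound on $\gamma$.

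We use several established techniques. These are truncation at a guessed optimum [5], the round-or-cut method [11], relaxation updates for linear inequalities [12], random clocks [13], separate treatment of large and small marginal gains [6, 14], and the union bound from sample compression [15]. Our lower bounds use hidden random sets, as in [4, 16].

### 1.2 Contributions

First, we give an algorithm for $\tau\le k^{0.9}$ with ratio $\Omega(\gamma\min\{1,(\ln k)/\tau\})$, which approaches $1-e^{-\gamma}$ when $\tau=o(\ln k)$ (Theorem 1). Next, for larger $\tau$, we replace the worst-case loss by an additive surrogate and use it to guide a random search for attacks. This yields the ratio in the abstract for every $\tau<k$ (Theorem 2). Finally, we prove matching oracle lower bounds (Theorems 3 and 4). They show that assumptions beyond the submodularity ratio, such as those in [9], are necessary for a constant factor when a constant fraction of the elements is removed.

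## 2 Background and Problem Formulation

Let $V$ be a set of $n$ elements and let $f:2^V\to\mathbb R_{\ge0}$. We write $B+e$ for $B\cup\{e\}$, and $f(e\mid B)=f(B+e)-f(B)$, which is zero for $e\in B$. The indicator vector of a set $S$ is $\mathbf 1_S$.

**Definition 1 (Weak Submodularity [1]).** The function $f$ is $\gamma$-weakly submodular if, for all $A,B\subseteq V$,

$$\sum_{e\in A\setminus B}f(e\mid B)\ \ge\ \gamma\,\bigl(f(A\cup B)-f(B)\bigr).$$

**Assumption 1.** *The function $f$ is monotone, satisfies $f(\emptyset)=0$, and is $\gamma$-weakly submodular for a known constant $\gamma\in(0,1]$. It is accessed through a value oracle. Oracle calls, real arithmetic and elementary random draws have unit cost.*

**Problem 1 (Robust Weakly Submodular Selection).** Given integers $1\le\tau<k\le n$, find $S\subseteq V$ with $|S|\le k$ that maximizes

$$g(S)=\min_{Z\subseteq V,\ |Z|\le\tau}f(S\setminus Z).$$

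The adversary chooses $Z$ after seeing $S$, even when $S$ is random. Since $g$ is monotone, we may fix an optimal set $O$ with $|O|=k$, and we write $\mathrm{OPT}=g(O)$. Define

$$r=k-\tau,\qquad \Lambda=r\ln\frac kr,\qquad h=\min\Bigl\{1,\frac{\ln k}{\Lambda}\Bigr\}.$$

The inequalities $z/(1+z)\le\ln(1+z)\le z$ at $z=\tau/r$ give

$$r\tau/k\ \le\ \Lambda\ \le\ \tau. \tag{1}$$

Throughout, "$k$ is large" means that $k$ exceeds a threshold depending only on $\gamma$ and, where present, an accuracy parameter $\varepsilon$. Terms written $o(1)$ vanish as $k\to\infty$, uniformly in $n$, $\tau$ and $f$.

## 3 Algorithm for Robust Selection with Few Removals

In this section, we derive linear inequalities satisfied by the optimal set. We then give a sampling procedure that either finds a robust set or finds one of these inequalities to be violated.

### 3.1 Theoretical Characterization of the Optimal Set

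The first lemma extends an observation from [6].

**Lemma 1.** *Let $\sigma$ be the $(\tau+1)$-th largest singleton value, and let $S_0$ consist of the $k$ elements with the largest singleton values. Then*

$$\sigma\le g(S_0)\le\mathrm{OPT}\le r\sigma/\gamma.$$

*Proof.* One of the $\tau+1$ best elements of $S_0$ survives any attack. For the last inequality, remove the $\tau$ elements of $O$ with the largest singleton values. Each of the remaining $r$ elements has value at most $\sigma$, and Definition 1 with $B=\emptyset$ applies. ∎

We assume $\sigma>0$ from now on. For a guess $\nu>0$ of the optimum, let $F(B)=\min\{1,f(B)/\nu\}$.

**Lemma 2.** *The function $F$ is $\gamma$-weakly submodular. If $\nu\le\mathrm{OPT}$, then for every $B$ and every $Z$ with $|Z|\le\tau$,*

$$\sum_{e\in O\setminus Z}F(e\mid B)\ \ge\ \gamma\,(1-F(B)). \tag{2}$$

*Proof.* Put $y=1-F(B)$. Then $F(e\mid B)=\min\{y,f(e\mid B)/\nu\}$, so

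$$\sum_{e\in A}F(e\mid B)\ \ge\ \min\Bigl\{y,\ \gamma\,\frac{f(A\cup B)-f(B)}{\nu}\Bigr\}\ \ge\ \gamma\,(F(A\cup B)-F(B)).$$

For (2), take $A=O\setminus Z$, which has $F(A)=1$. ∎

Let $\mathcal P=\{x\in[0,1]^V:\sum_ex_e\le k\}$.

**Definition 2 (Trial).** An *$\alpha$-trial* is a randomized polynomial-time procedure that receives $\nu>0$ and $x\in\mathcal P$. It returns either a vector $c\in[0,1]^V$, called a *cut*, or a set $S$ with $|S|\le k$. It has two properties.

- **(T1)** If $\nu\le\mathrm{OPT}$, every returned cut satisfies $\langle c,\mathbf 1_O-x\rangle\ge1/k$.
- **(T2)** Uniformly in $\nu$ and $x$, the probability of returning a set with $g(S)<\alpha\nu$ is $o(1)$.

**Proposition 1.** *An $\alpha$-trial yields a polynomial-time algorithm that finds a feasible set $S$ with $g(S)\ge(1-1/k)\,\alpha\,\mathrm{OPT}$ with probability $1-o(1)$.*

*Proof.* Start with $\nu=r\sigma/\gamma$ and $x=0$, and call the trial repeatedly. After a cut $c$, replace $x$ by the Euclidean projection of $x+c/(nk)$ onto $\mathcal P$. After $nk^3+1$ cuts with the same guess, multiply $\nu$ by $1-1/k$ and reset $x=0$.

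Suppose that $\nu\le\mathrm{OPT}$. Projection does not increase the distance to $\mathbf 1_O$. By (T1), each update therefore decreases $\|x-\mathbf 1_O\|^2$ by at least

$$\frac{2}{nk}\cdot\frac1k-\frac{n}{(nk)^2}=\frac1{nk^2}.$$

This squared distance starts at $k$, so there are at most $nk^3$ cuts and the guess is not lowered again. Hence $\nu\ge(1-1/k)\mathrm{OPT}$ at all times. By Lemma 1, the total number of cuts is at most

$$J=(nk^3+1)\bigl(\lceil k\ln(r/\gamma)\rceil+1\bigr).$$

Make $kJ$ calls and choose one uniformly at random. Output its set, or $\emptyset$ if it returned a cut. The chosen call returned a cut with probability at most $1/k$. By (T2), it returned a set with $g(S)<\alpha\nu$ with probability $o(1)$. ∎

### 3.2 Robust Sampling Algorithm

Let $\tau\le k^{0.9}$ and fix $\varepsilon\in(0,1/10]$. Set

$$\rho=\min\Bigl\{1-\varepsilon,\ \frac{\varepsilon\ln k}{350\,\tau}\Bigr\},\qquad \alpha=(1-2\varepsilon)\bigl(1-e^{-(1-3\varepsilon)\gamma\rho}\bigr),$$

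$$M=\tau+\Bigl\lceil\frac{2\ln k}{\varepsilon\rho}\Bigr\rceil,\qquad H=\Bigl\lceil\frac{2\rho M}{\varepsilon}\Bigr\rceil,\qquad N=\lceil k^{0.95}\rceil.$$

We have $M=O((\tau+\ln k)/\varepsilon^2)$ and $H=O((\ln k)/\varepsilon^2)$. For large $k$,

$$2\tau\le M\le k,\qquad H\le 3\rho M/\varepsilon,\qquad \alpha\le\gamma\rho,\qquad N(H+1)\le\varepsilon k/2. \tag{3}$$

Given a set $B$, sort $V$ by the marginal gains $F(e\mid B)$, breaking ties in a fixed way. Denote the gains by $m_1\ge m_2\ge\cdots$ and the first $M$ elements by $T(B)$. An element $e$ *completes* $B$ if $F(B+e)\ge\alpha$. We call $B$

- *final* if at least $\tau+1$ elements complete it;
- *heavy* if it is not final and $m_{\tau+1}+\dots+m_M\ge\varepsilon\gamma$;
- *light* otherwise.

A set that is not final has $F(B)<\alpha$. For a light set $B$, define

$$u(B)=1-2\varepsilon-F(B),\qquad c^B_e=\begin{cases}F(e\mid B),&e\notin T(B),\\0,&e\in T(B).\end{cases}$$

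These quantities satisfy

$$u(B)>(1-2\varepsilon)e^{-(1-3\varepsilon)\gamma\rho}>\frac14,\qquad c^B_e\le\frac{\varepsilon\gamma}{M-\tau}. \tag{4}$$

> **Algorithm 1: Trial for few removals**
>
> **Input:** $\nu>0$ and $x\in\mathcal P$.
>
> 1. Place each $e\in V$ in a pool $R$ independently with probability $y_e=(1-\varepsilon)x_e$.
> 2. Perform $N$ runs, independently given $R$. In each run, every element of $R$ receives an independent uniform arrival time in $[0,1]$. Start from $B=\emptyset$ and repeat:
>    - If $B$ is final, stop.
>    - If $B$ is heavy, *draw* a uniform element of $T(B)$ and add it to $B$. If the run has already made $H$ draws, *abort* instead.
>    - If $B$ is light and $\langle c^B,x\rangle<\gamma u(B)$, stop with the cut $c^B$.
>    - Otherwise add the next element to arrive. If there is no further arrival by time $\rho$, *time out*.
> 3. If some run found a cut, return it.
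> 4. Process the runs that stopped at final sets one at a time. For each, *reserve* an element that completes its set and is not yet reserved, if there is one.
> 5. Let $S$ consist of $R$ and all drawn and reserved elements. Return $S$ if $|S|\le k$, and $\emptyset$ otherwise.

The next two lemmas show that a run is much more likely to avoid a given attack than to time out.

**Lemma 3.** *A run times out with probability at most $1/k$, where the probability includes the choice of $R$.*

*Proof.* Let $s=(M-\tau)/(2\gamma)$, and regard draws as taking no time. Set $\Psi_t=u(B)^s$ if the run is still active at time $t$ with current set $B$, and $\Psi_t=0$ otherwise. An active run waits at a light set with $\langle c^B,x\rangle\ge\gamma u(B)$.

After averaging over $R$, the arrival times are independent, and $e$ arrives by time $t$ with probability $y_et$. An element outside $B$ has not yet arrived, so its conditional arrival rate is $y_e/(1-y_et)\ge y_e$.

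By (4), $sc^B_e/u(B)\le2\varepsilon$. Also $e^{-z}\le1-(1-\varepsilon)z$ for $0\le z\le2\varepsilon$. Draws and stopping can only decrease $\Psi$, so the arrival of $e$ multiplies $\Psi$ by at most

$$\exp\Bigl(-\frac{sc_e^B}{u(B)}\Bigr)\ \le\ 1-(1-\varepsilon)\frac{sc^B_e}{u(B)}.$$

The run is a finite-state jump process with bounded rates. Summing over the possible arrivals gives

$$\frac{d}{dt}\mathbb E\Psi_t\ \le\ -(1-\varepsilon)^2\gamma s\,\mathbb E\Psi_t .$$

Thus $\mathbb E\Psi_\rho\le(1-2\varepsilon)^se^{-(1-2\varepsilon)\gamma\rho s}$. If the run times out, (4) gives $\Psi_\rho\ge(1-2\varepsilon)^se^{-(1-3\varepsilon)\gamma\rho s}$. By Markov's inequality, this has probability at most

$$e^{-\varepsilon\gamma\rho s}=e^{-\varepsilon\rho(M-\tau)/2}\le 1/k.\qquad∎$$

**Lemma 4.** *Fix $R$ and a set $Z$ with $|Z|\le\tau$. With probability at least $\frac12k^{-0.02}$, a run does not abort and adds no element of $Z$.*

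*Proof.* Consider a modified run in which the elements of $Z$ never arrive and each draw is uniform on $T(B)\setminus Z$.

At a heavy set $B$, the capped gains $\min\{m_j,\alpha-F(B)\}$ are nonincreasing in $j$. They equal $m_j$ for $j>\tau$, because $B$ is not final. Their sum over $T(B)\setminus Z$ is therefore at least $m_{\tau+1}+\dots+m_M\ge\varepsilon\gamma$.

Each modified draw thus increases $\min\{F(B),\alpha\}$ by at least $\varepsilon\gamma/M$ in conditional expectation. This quantity never decreases and is at most $\alpha$. Hence the expected number of draws is at most $\alpha M/(\varepsilon\gamma)\le H/2$, and the modified run aborts with probability at most $1/2$.

In the actual run, no element of $Z$ arrives by time $\rho$ with probability at least $(1-\rho)^\tau$. This event is independent of the other arrival times. At a draw, each element of $T(B)\setminus Z$ has probability

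$$\frac1M\ \ge\ \frac{1-\tau/M}{|T(B)\setminus Z|}.$$

Compare the probabilities of the non-aborting trajectories, each of which has at most $H$ draws. By (3), the probability in the statement is at least

$$\tfrac12(1-\rho)^\tau(1-\tau/M)^H\ \ge\ \tfrac12e^{-\rho\tau/\varepsilon-2\tau H/M}\ \ge\ \tfrac12e^{-7\rho\tau/\varepsilon}\ \ge\ \tfrac12k^{-0.02}.\qquad∎$$

**Theorem 1.** *Fix $\varepsilon\in(0,1/10]$. For large $k$ and $\tau\le k^{0.9}$, a randomized polynomial-time algorithm finds a feasible set $S$ such that, with probability $1-o(1)$,*

$$g(S)\ \ge\ (1-6\varepsilon)\,\min\Bigl\{1-\varepsilon,\frac{\varepsilon\ln k}{350\,\tau}\Bigr\}\,(1-e^{-\gamma})\,\mathrm{OPT}.$$

*Proof.* By concavity, $\alpha\ge(1-5\varepsilon)\rho(1-e^{-\gamma})$. By Proposition 1, it suffices to show that Algorithm 1 is an $\alpha$-trial.

For (T1), let $B$ be light, and apply (2) with $Z$ equal to the first $\tau$ elements in the sorted order. The other elements of $T(B)$ contribute less than $\varepsilon\gamma$, so

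$$\langle c^B,\mathbf 1_O\rangle\ \ge\ \gamma(1-F(B))-\varepsilon\gamma\ =\ \gamma u(B)+\varepsilon\gamma .$$

Every cut therefore has margin at least $\varepsilon\gamma\ge1/k$.

For (T2), a Chernoff bound gives $|R|\le(1-\varepsilon/2)k$ with probability $1-o(1)$. By Lemma 3 and Markov's inequality, with probability at least $1-4k^{-0.98}$ the pool also satisfies

$$\Pr[\text{a run times out}\mid R]\le\tfrac14k^{-0.02}.$$

Fix a pool with both properties. Then $|S|\le k$ by (3).

Call a run *useful for $Z$* if it adds no element of $Z$ and stops at a final set or with a cut. By Lemma 4, for a fixed $Z$ with $|Z|\le\tau$, each run is useful with probability at least $\frac14k^{-0.02}$. We claim that, with probability $1-o(1)$, every such $Z$ has at least $\tau+1$ useful runs.

Only the elements of $Z$ that lie in $R$ or are drawn matter. Name each such element either by its position in $R$, or by the index of a run and of a draw within that run. There are at most $|R|+NH\le k$ names, and hence at most $(k+1)^\tau$ sets of at most $\tau$ names.

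Fix one set of names, and condition on the at most $\tau$ runs that it mentions. This determines $Z$, ignoring names of draws that did not occur. The other runs remain independent, and the expected number of useful runs among them is at least

$$\tfrac14(N-\tau)k^{-0.02}\ \ge\ \tfrac18k^{0.93}\ \ge\ 2(\tau+1).$$

By a Chernoff bound, fewer than $\tau+1$ are useful with probability at most $\exp(-k^{0.93}/64)$. Since $\tau\le k^{0.9}$, a union bound proves the claim.

Suppose that the claim holds and no cut is found. Given $Z$, take $\tau+1$ useful runs. Their sets are final and contained in $S\setminus Z$. If each of these runs reserved an element, the reserved elements are distinct, and one lies outside $Z$. Otherwise, some run found all its completing elements already reserved. There are at least $\tau+1$ of them, so again one lies outside $Z$. In both cases $F(S\setminus Z)\ge\alpha$. Hence $g(S)\ge\alpha\nu$. ∎

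We record two choices of the accuracy parameter.

- **Small $\varepsilon$.** If $\tau\le\varepsilon(\ln k)/350$, the ratio is at least $(1-7\varepsilon)(1-e^{-\gamma})$. The degree of the polynomial running time does not depend on $\varepsilon$ or $\tau$.
- **$\varepsilon=1/10$.** By (1), $h\le\min\{1,2(\ln k)/\tau\}$ when $\tau\le k/2$. Thus $\rho\ge h/7000$, and the ratio is at least $\gamma h/28000$. We have not optimized the constants.

## 4 Surrogate Metric for Many Removals

Algorithm 1 keeps the draws from many more than $\tau$ runs, which is too costly when $\tau$ is close to $k$. In this section we spend the whole budget on the sampled set and use runs only to search for attacks. We assume that $k$ is large and that $\tau,r>k^{0.9}$. Set

$$\alpha=\frac{\gamma h}{4},\qquad \kappa=\frac{4\Lambda}{\gamma},\qquad \lambda=\frac{\gamma}{4r},\qquad b=\frac{\alpha}{\lambda},\qquad \Delta=k^{0.7}.$$

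By (1), $\Lambda\ge k^{0.9}/2$ and $\ln(k/r)\ge k^{-0.1}$. Therefore

$$h=\frac{\ln k}{\Lambda}\le2k^{-0.9}\ln k,\qquad \kappa\alpha=\ln k,\qquad b=\frac{\ln k}{\ln(k/r)}\le k^{0.1}\ln k. \tag{5}$$

Call $B$ *small* if $F(B)<\alpha$ and $|B|\le b$. For a small set $B$, define the surrogate scores

$$c^B_e=\begin{cases}1-e^{-\kappa F(e\mid B)},&F(e\mid B)\ge\lambda,\\0,&\text{otherwise}.\end{cases}$$

An attack removes a total score of at most $\tau$. The next lemma shows that the optimal set has noticeably more.

**Lemma 5.** *Suppose that $\nu\le\mathrm{OPT}$ and $\sigma<\alpha\nu$. Then $\langle c^B,\mathbf 1_O\rangle\ge\tau+4\Delta$ for every small set $B$.*

*Proof.* All but at most $\tau$ elements satisfy $F(\{e\})<\alpha$, and every element of $B$ does. For any such $e$, weak submodularity at the empty set and (5) give

$$F(e\mid B)\le F(B+e)\le(b+1)\alpha/\gamma\le k^{-0.8}\ln^2k .$$

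Let $m_1\ge\dots\ge m_k$ be the gains $F(e\mid B)$ of the elements of $O$, and put $m=m_{\tau+1}$. Then $m\le k^{-0.8}\ln^2k$.

By (2) and $\alpha\le1/4$, we have $\sum_{j>\tau}m_j\ge3\gamma/4$. In particular, $m\ge3\gamma/(4r)>\lambda$. The terms below $\lambda$ contribute at most $\gamma/4$ to this sum, so the other terms contribute at least $\gamma/2$.

Put $d=\gamma/(2m)$, so that $d\le r$. Each of the first $\tau$ elements has score at least $1-e^{-\kappa m}$. By concavity, each later element with $m_j\ge\lambda$ has score at least $(1-e^{-\kappa m})m_j/m$. Hence

$$\langle c^B,\mathbf 1_O\rangle\ \ge\ (\tau+d)(1-e^{-\kappa m}).$$

Bernoulli's inequality gives $e^{\kappa m}=(1+\tau/r)^{2r/d}\ge(1+\tau/d)^2$. It follows that

$$\langle c^B,\mathbf 1_O\rangle\ \ge\ \tau+d-\frac{d^2}{\tau+d}\ =\ \tau+\frac{\tau d}{\tau+d}\ \ge\ \tau+\tfrac12\min\{\tau,d\}.$$

Finally, $\tau>k^{0.9}$ and $d\ge\gamma k^{0.8}/(2\ln^2k)$, and both exceed $8\Delta$ for large $k$. ∎

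### 4.1 Robust Selection with the Surrogate

> **Algorithm 2: Trial for many removals**
>
> **Input:** $\nu>0$ and $x\in\mathcal P$.
>
> 1. If $\sigma\ge\alpha\nu$, return $S_0$.
> 2. Place each $e\in V$ in $S$ independently with probability $y_e=(1-\Delta/k)x_e$.
> 3. Perform $k^2$ walks, independently given $S$. Each starts from $B=\emptyset$ and repeats the following while $F(B)<\alpha$:
>    - If $\langle c^B,x\rangle<\tau+3\Delta$, stop with the cut $c^B$.
>    - Let $G(B)=\{e\in S:F(e\mid B)\ge\lambda\}$. If this set is empty, stop.
>    - Add to $B$ an element $e\in G(B)$ chosen with probability proportional to $e^{-\kappa F(e\mid B)}$.
> 4. If some walk found a cut, return it. Otherwise return $S$ if $|S|\le k$, and $\emptyset$ if not.

Each step increases $F(B)$ by at least $\lambda$, so every tested set is small. The walk favors small gains because it is looking for a low-value subset that an attacker could leave behind.

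**Lemma 6.** *Suppose that every small $B\subseteq S$ satisfies*

$$\langle c^B,\mathbf 1_S\rangle\ \ge\ \langle c^B,x\rangle-2\Delta. \tag{6}$$

*If $g(S)<\alpha\nu$, then each walk finds a cut with probability at least $1/k$.*

*Proof.* Choose $Z$ with $|Z|\le\tau$ and $F(S\setminus Z)<\alpha$. Let $B\subseteq S\setminus Z$ be a small set that gives no cut. By (6), $\langle c^B,\mathbf 1_S\rangle>\tau$. The normalizing constant of the next step therefore satisfies

$$\sum_{e\in G(B)}e^{-\kappa F(e\mid B)}\ =\ |G(B)|-\langle c^B,\mathbf 1_S\rangle\ <\ |G(B)\setminus Z|. \tag{7}$$

In particular, $G(B)\setminus Z$ is nonempty.

Consider an ideal walk that instead chooses uniformly from $G(B)\setminus Z$. It stays inside $S\setminus Z$, so its value stays below $\alpha$. It can move whenever there is no cut, and each move gains at least $\lambda$. It must therefore end with a cut.

By (7), the actual walk makes any given move of the ideal walk with at least $e^{-\kappa F(e\mid B)}$ times the ideal probability. Along a trajectory ending at $B'$, these factors multiply to

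$$e^{-\kappa F(B')}\ge e^{-\kappa\alpha}=1/k.$$

Summing over the trajectories of the ideal walk proves the lemma. ∎

**Theorem 2.** *For large $k$ and every $1\le\tau<k$, a randomized polynomial-time algorithm finds a feasible set $S$ such that, with probability $1-o(1)$,*

$$g(S)\ \ge\ \frac{\gamma h}{28000}\,\mathrm{OPT}.$$

*Proof.* Theorem 1 covers $\tau\le k^{0.9}$. If $r\le k^{0.9}$, then $h\le10/r$, and $S_0$ suffices by Lemma 1. In the remaining case, we show that Algorithm 2 is a $(\gamma h/4)$-trial and apply Proposition 1.

If step 1 returns $S_0$, then $g(S_0)\ge\alpha\nu$ by Lemma 1. Otherwise Lemma 5 gives (T1), with margin at least $\Delta$.

For (T2), we have $\mathbb E|S|\le k-\Delta$, so $|S|\le k$ with probability $1-o(1)$. Fix a small set $B$. The sum $\langle c^B,\mathbf 1_S\rangle$ has independent terms in $[0,1]$, and its mean lies between $\langle c^B,x\rangle-\Delta$ and $k$. Thus (6) fails with probability at most $e^{-\Delta^2/(2k)}$.

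Since $c^B$ vanishes on $B$, this failure is independent of the event $B\subseteq S$. Moreover,

$$\sum_{|B|\le b}\Pr[B\subseteq S]\ \le\ \sum_{j\le b}\Bigl(\sum_ey_e\Bigr)^j\ \le\ (k+1)^b.$$

By (5), the probability that (6) fails for some small $B\subseteq S$ is at most $(k+1)^be^{-k^{0.4}/2}=o(1)$. If (6) holds throughout and $g(S)<\alpha\nu$, Lemma 6 shows that all $k^2$ walks miss a cut with probability at most $e^{-k}$. This proves (T2). ∎

## 5 Matching Lower Bounds

In this section, we show that Theorem 2 is optimal up to constant factors, and that the limit $1-e^{-\gamma}$ in Theorem 1 cannot be improved. The bounds restrict only the number of queries.

### 5.1 Hardness of Improving the Order of the Ratio

We formalize the calibration example from the introduction. Let $K>0$ and $a\ge3K\ln k$. Let $\phi$ be the differentiable convex function with $\phi(z)=0$ for $z\le a$ and $\phi'(z)=\min\{1,(z-a)/a\}$ for $z\ge a$. Define the value of $u$ ordinary and $v$ reference elements as

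$$\Phi(u,v)=u+v-\phi(u-Kv).$$

This function is concave. It equals $u+v$ when $u-Kv\le a$, but $\Phi(u,0)\le3a/2$ for every $u$.

**Lemma 7.** *Suppose that $\ln k\ge2$. For nonnegative integers $u,v,s,t$, let $D_1=\Phi(u+1,v)-\Phi(u,v)$ and $D_2=\Phi(u,v+1)-\Phi(u,v)$. Then $D_1\ge0$, $D_2\ge1$, and*

$$\Phi(u+s,v+t)-\Phi(u,v)\ \le\ \Bigl(1+\frac2{\ln k}\Bigr)(sD_1+tD_2).$$

*Proof.* Put $z=u-Kv$, $\xi_-=\phi'(z-K)$, $\xi_+=\phi'(z+1)$ and $\eta=(K+1)/a$. Then $0\le\xi_-\le\xi_+\le\min\{1,\xi_-+\eta\}$, and

$$D_1\ge1-\xi_+\ge0,\qquad D_2\ge1+K\xi_-\ge1.$$

Write $\Gamma$ for the increment to be bounded. If $s=0$ or $t=0$, concavity gives $\Gamma\le sD_1+tD_2$. Otherwise, the tangent planes at $(u,v+1)$ and $(u+1,v)$ give, respectively,

$$\Gamma\le D_2+s(1-\xi_-)+(t-1)(1+K\xi_-)\le s(D_1+\eta)+tD_2, \tag{8}$$

$$\Gamma\le D_1+(s-1)(1-\xi_+)+t(1+K\xi_+)\le sD_1+t(D_2+K\eta). \tag{9}$$

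If $K\le1$, then $K\eta\le2/\ln k$, and (9) suffices because $D_2\ge1$.

If $K>1$, then $3\eta\le2/\ln k\le1$. When $\xi_-\le1/3$, we have $D_1\ge1/3$, so $\eta\le3\eta D_1$ and (8) suffices. When $\xi_->1/3$, we have $D_2\ge K/3$, so $K\eta\le3\eta D_2$ and (9) suffices. ∎

**Theorem 3.** *Fix $\gamma\in(0,1)$. Let $k$ be large, let $n=k^4$, and let $q\ge1$ be an integer with $r\ge2q+4$. For every randomized algorithm making at most $k^q$ queries, there is an instance of Problem 1 satisfying Assumption 1, with $\mathrm{OPT}>0$, on which the output $S$ satisfies*

$$\mathbb E\,g(S)\ \le\ 100\,q\,\gamma h\cdot\mathrm{OPT}.$$

*Proof.* Set

$$\ell=\ln\frac kr,\quad p=e^{-\ell/2},\quad j_0=q+2,\quad K=\frac4\ell,\quad a=Kj_0\ln k,\quad \mu=\frac{1-\gamma}{2\gamma},\quad U=\frac r{4\gamma}.$$

Independently make each element ordinary with probability $p$, and a reference element otherwise. Let $W$ be the set of reference elements. Independently mark reference elements to form a set $Y\subseteq W$, so that each element of $V$ lies in $Y$ with probability $2k^{-3}$. This is possible because $1-p\ge\tau/(2k)$. Define

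$$f(X)=\min\Bigl\{U,\ \Phi\bigl(|X\setminus W|,|X\cap W|\bigr)+\mu\,\bigl(|X\cap Y|-j_0\bigr)_+\Bigr\},$$

where $z_+=\max\{z,0\}$.

*The instance is valid.* The function is monotone and vanishes at $\emptyset$. Consider adding $s$ ordinary and $t$ reference elements to a set. Before truncation, the individual gains sum to at least $sD_1+tD_2$. The term involving $Y$ increases by at most $\mu t\le\mu tD_2$. By Lemma 7, the joint gain is at most

$$(1+2/\ln k+\mu)(sD_1+tD_2).$$

For large $k$, the first factor is at most $1+2\mu=1/\gamma$. Truncation preserves weak submodularity by Lemma 2.

*The optimum is $U$.* With probability at least $1-e^{-k/4}$, we have $|Y|\ge k$. In that case, select $k$ elements of $Y$. Since $r\ge2j_0$, any $r$ of them have untruncated value

$$r+\mu(r-j_0)\ge(1+\mu)r/2\ge U.$$

*The queries reveal nothing.* Let $f_0(X)=\min\{U,|X|\}$, and fix a set $X$. The quantity $|X\setminus W|-K|X\cap W|$ is a sum of independent variables $\zeta\in\{1,-K\}$, each satisfying

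$$\mathbb E\,e^{\ell\zeta/4}=\sqrt p+\frac{1-p}{e}\le\sqrt p+\frac{1-p}2\le1.$$

By Markov's inequality, the sum exceeds $a$ with probability at most $e^{-\ell a/4}=k^{-j_0}$. When it does not, the $\Phi$ term equals $|X|$.

If $|X|>k^2$, this already gives $f(X)=U=f_0(X)$, since $U\le k^2$ for large $k$. If $|X|\le k^2$, then

$$\Pr\bigl[|X\cap Y|>j_0\bigr]\ \le\ \frac{(2/k)^{j_0+1}}{(j_0+1)!}\ \le\ k^{-j_0}. \tag{10}$$

In either case, $\Pr[f(X)\ne f_0(X)]\le2k^{-j_0}$.

Fix the algorithm's random choices and run it on $f_0$. Its queries and its output $S$ are then fixed. We may enlarge $S$ to size $k$, since this can only increase $g(S)$. Also fix a subset $S'\subseteq S$ of size $r$. Except with probability $2(k^q+1)k^{-j_0}\le4k^{-2}$, the functions $f$ and $f_0$ agree on all queries and on $S'$. In that event, the algorithm returns $S$ on $f$, and $g(S)\le f(S')\le r$.

*The output can be attacked.* The number of ordinary elements in $S$ has mean $kp$ and variance $kp(1-p)$. Since $r=kp^2$, Chebyshev's inequality bounds the probability that this number is below $r$ by

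$$\frac1{kp(1-p)}=\frac1{r(e^{\ell/2}-1)}\le\frac2\Lambda .$$

Otherwise $S$ contains at most $\tau$ reference elements, and removing them leaves value at most $3a/2\le18q(\ln k)/\ell$. Averaging over the instance, the algorithm's output therefore satisfies

$$\frac{\mathbb E\,g(S)}{U}\ \le\ \frac1U\min\Bigl\{r,\ \frac{18q\ln k}{\ell}+\frac{2r}{\Lambda}\Bigr\}+\frac4{k^2}\ \le\ 80\,q\gamma h+\frac4{k^2}.$$

Now average over the algorithm's random choices. Conditioning on $|Y|\ge k$ increases the bound by a factor $1+o(1)$. Since $h\ge1/k$, the result is at most $100q\gamma h$ for large $k$. Some instance with $|Y|\ge k$ attains at most this average. ∎

**Remark 1.** The integer $q$ may grow with $k$. Taking $q$ proportional to $\Lambda/\ln k$ shows that, when $\Lambda=\omega(\ln k)$, any constant ratio requires $e^{\Omega(\Lambda)}$ queries. For $\tau\le k/2$, this is $e^{\Omega(\tau)}$.

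### 5.2 Hardness of Improving the Constant for Few Removals

The bound $1-e^{-\gamma}$ without removals is due to Harshaw et al. [4]. We give a short proof of the version with removals that we need.

**Theorem 4.** *Fix $\gamma\in(0,1]$ and an integer $q\ge1$. Let $n=k^4$ and $\tau=o(k)$. For every randomized algorithm making at most $k^q$ queries, there is an instance satisfying Assumption 1, with $\mathrm{OPT}>0$, on which*

$$\mathbb E\,g(S)\le\bigl(1-e^{-\gamma}+O((\tau+q)/k)\bigr)\,\mathrm{OPT}.$$

*Proof.* Choose $Y$ and $j_0$ as in Theorem 3. Let $\beta=1-\gamma/k$, and define

$$w(j)=\beta^{\min\{j,j_0\}}\Bigl(1-\frac{(j-j_0)_+}{k}\Bigr)_+,\qquad f(X)=\min\Bigl\{1-\frac1k,\ 1-\beta^{|X\setminus Y|}\,w(|X\cap Y|)\Bigr\}.$$

This function is monotone and vanishes at $\emptyset$. We check weak submodularity before truncation.

Let $j=|B\cap Y|$. If $w(j)=0$, all gains at $B$ vanish. Otherwise measure gains in units of $\beta^{|B\setminus Y|}w(j)$. Adding $s$ elements outside $Y$ and $t$ elements of $Y$ gains

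$$1-\beta^s\frac{w(j+t)}{w(j)}\ \le\ \frac{s\gamma}k+1-\frac{w(j+t)}{w(j)}.$$

If $j\ge j_0$, convexity of $w$ on $[j_0,\infty)$ bounds this by the sum of the individual gains. If $j<j_0$, then $w(j+t)/w(j)\ge1-t/k$. The joint gain is then at most $(s+t)/k$, while the individual gains sum to $\gamma(s+t)/k$. Thus $f$ is $\gamma$-weakly submodular.

Let $f_0(X)=\min\{1-1/k,\ 1-\beta^{|X|}\}$. Since $w(j)\le\beta^j$, both functions equal $1-1/k$ when $|X|>k^2$ and $k$ is large. For smaller $X$, (10) shows that they agree with probability at least $1-k^{-j_0}$. As in Theorem 3, except with probability $O(k^{-2})$, the output satisfies

$$g(S)\le f(S)=f_0(S)\le1-\beta^k=1-e^{-\gamma}+O(1/k).$$

When $|Y|\ge k$, selecting $k$ elements of $Y$ gives $\mathrm{OPT}\ge(r-j_0)/k$. Averaging and conditioning as before completes the proof. ∎

Combining the four theorems gives the full characterization.

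**Corollary 1.** *Fix $\gamma\in(0,1)$, and consider randomized algorithms for Problem 1 that make polynomially many queries.*

1. *As $k-\tau\to\infty$, the optimal worst-case approximation ratio is $\Theta(\gamma h)$. The implied constants depend only on the degree of the polynomial.*
2. *If $\tau=o(\ln k)$, the optimal ratio tends to $1-e^{-\gamma}$.*

*Both ratios are attained in polynomial time.*

For example, take $\tau=\lfloor k^{1/3}\rfloor$. Submodular objectives then admit the asymptotic ratio $0.387$ [6]. For objectives with submodularity ratio at least $0.99$, the optimal ratio is $\Theta(k^{-1/3}\ln k)$.

## 6 Conclusion

We determined the approximability of robust subset selection under weak submodularity alone. With $o(\ln k)$ removals, robustness has no asymptotic cost in the approximation ratio. Between $\ln k$ and $k/2$ removals, the optimal ratio has order $\gamma(\ln k)/\tau$, and the formula $\Theta(\gamma h)$ covers the remaining range as long as $k-\tau$ grows. The results are asymptotic in $k$ and concern the value oracle model, so explicitly given objectives with more structure may admit better guarantees. It remains open whether deterministic algorithms can attain the same ratios.
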